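# How many directions does a maximum need? Optimal data reduction for a nonlinear goal in Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear–Gaussian inverse problems in which the quantity of interest is the maximum of a field over $p$ points. We ask how many linear statistics of the data are needed to recover its posterior distribution to within $\varepsilon$ in expected Kolmogorov distance. We assume only that the goal-oriented eigenvalues of the field are at most some $\lambda<1$. They need not decay, so the field itself may require nearly $p$ statistics. For the maximum, if the directions are fixed in advance, the worst-case number is a power of $\log p$ whose exponent is asymptotic to $2\log(1/\varepsilon)/\log(1/\lambda)$. If each direction may depend on the statistics already computed, the number is $\Theta(\log^2p)$ at every sufficiently small fixed $\varepsilon$. Eigenvectors of explicit gradient matrices attain both rates. We prove analogous results for the posterior mean.

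## 1. Introduction

The posterior distribution of a Bayesian inverse problem is often computed in order to answer a single question, such as whether the hottest point of a device exceeds a safe temperature. The answer is a scalar, but it involves every point of the region at risk. It is therefore unclear how much of the data must be retained to obtain it.

Consider the model
$$
\mathbf Y=G\mathbf X+\boldsymbol{\mathcal E},\qquad \mathbf Z=\mathcal O\mathbf X\in\mathbb R^p,\qquad \widehat Z=\max_{i\le p}\,(Z_i+b_i).\tag{1.1}
$$
Here $\mathbf X\sim\mathcal N(0,\Gamma_{\rm pr})$ and $\boldsymbol{\mathcal E}\sim\mathcal N(0,\Gamma_{\rm obs})$ are independent, both covariances are positive definite, and the rows of $\mathcal O$ are nonzero. The deterministic vector $b$ allows for a prior mean.

Spantini, Cui, Willcox, Tenorio, and Marzouk [1] showed that inference for the linear quantity of interest (QoI) $\mathbf Z$ is governed by the eigenpairs $(\lambda_i,q_i)$ of the pencil
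$$
\big(G\Gamma_{\rm pr}\mathcal O^\top\Gamma_{\mathbf Z}^{-1}\mathcal O\Gamma_{\rm pr}G^\top,\ \Gamma_{\mathbf Y}\big),\qquad 1>\lambda_1\ge\lambda_2\ge\cdots .
$$
The matrices $\Gamma_{\mathbf Z}$ and $\Gamma_{\mathbf Y}$ are the marginal covariances, and we use a pseudoinverse when $\Gamma_{\mathbf Z}$ is singular. The $\lambda_i$ are the squared canonical correlations between $\mathbf Z$ and $\mathbf Y$. The best rank-$r$ negative update of $\Gamma_{\mathbf Z}$ has squared geodesic error $\frac12\sum_{i>r}\log^2(1-\lambda_i)$.

In [1, Section 4.3], the maximum is treated by approximating $\mathbf Z|\mathbf Y$ and pushing the result forward. The reduction thus takes no account of the final goal. When the $\lambda_i$ do not decay, its error bound is small only for $r=p-O(1)$.

We determine the intrinsic dimension of the maximum itself. It is polylogarithmic in $p$ even for a flat spectrum, and it depends sharply on whether the directions are chosen sequentially. This distinction is absent for a linear goal, where the posterior covariance does not depend on the observed values (see also [2]).

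Optimal projections of the data in the linear case are studied in [3]. For nonlinear problems, gradient-based methods [4–7] bound the error by the trailing eigenvalues of a diagnostic matrix. Our directions come from matrices of this kind, but we bound the required dimension a priori and prove matching lower bounds.

The closest structural result we know is due to De, Nadimpalli, O'Donnell, and Servedio [8]. They approximate a Gaussian supremum using a bounded number of directions, with error $\varepsilon$ times its expectation. That error can far exceed the fluctuations that determine the distribution. Their companion result for polytopes with facets at distance $R$ uses a number of directions that is doubly exponential in $R^4$. It gives no reduction at the scale $R\asymp\sqrt{\log p}$ relevant here. Their setting is noiseless, whereas we exploit the noise in (1.1).

Section 2 states the results, and Section 3 describes an example on which fixed directions are inefficient. Section 4 concludes. Appendix A develops a decomposition of tensors, and Appendix B proves the main results.

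## 2. Theory

### 2.1. Optimality criteria

A *summary of length $r$* is a vector $\mathbf S=(v_1^\top\mathbf Y,\dots,v_r^\top\mathbf Y)$. It is *fixed* if the $v_i$ are deterministic. It is *sequential* if each $v_i$ is a measurable function of the preceding entries of $\mathbf S$. Its error is
$$
e(\mathbf S)=\mathbb E\,\sup_t\big|\mathbb P(\widehat Z\le t\mid\mathbf Y)-\mathbb P(\widehat Z\le t\mid\mathbf S)\big| .
$$
This criterion is scale-free and controls all exceedance probabilities at once. By Jensen's inequality, no other estimate of the distribution function based on $\mathbf S$ has error below $e(\mathbf S)/2$.

For $p\ge2$ and $0<\lambda<1$, let $\mathcal P(p,\lambda)$ consist of the problems (1.1) with $\dim\mathbf Z\le p$ and $\lambda_1\le\lambda$. The dimensions of $\mathbf X$ and $\mathbf Y$ are arbitrary. Let $r_{\rm fix}(\varepsilon,p)$ be the least $r$ such that every problem in this class has a fixed summary of length $r$ and error at most $\varepsilon$. Define $r_{\rm seq}(\varepsilon,p)$ likewise. Subscripts on positive constants $c,C$ list their dependencies.

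### 2.2. Approximation of the posterior distribution of the maximum

#### 2.2.1. A fixed approximation

Let $y=\Gamma_{\mathbf Y}^{-1/2}\mathbf Y$. Given $m\ge2$, let $t_j$ be a prior $j/m$-quantile of $\widehat Z$, and set
$$
f^j(y)=\mathbb P(\widehat Z\le t_j\mid y),\qquad \Sigma_0=\sum_{j=1}^{m-1}\mathbb E\big[\nabla f^j(\nabla f^j)^\top\big].
$$
The *spectral summary* consists of the statistics $u_i^\top y$, where $u_1,\dots,u_r$ are leading orthonormal eigenvectors of $\Sigma_0$. These span the active subspace [4, 5] of the posterior distribution function.

**Theorem 2.1 (Fixed summaries).** *Let $k\ge1$ be an integer.*

1. *For a suitable $m=m(\lambda,k)$ and every problem in $\mathcal P(p,\lambda)$, the spectral summary of length $r\ge C_{\lambda,k}(\log p)^k$ satisfies*
$$e(\mathbf S)\le C_\lambda\, k\,\lambda^{(k+1)/2}.$$
2. *For all large $p$, some problem in $\mathcal P(p,\lambda)$ has*
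$$e(\mathbf S)\ge c_\lambda\, k^{-5}\lambda^{(k+1)/2}$$
*for every fixed summary of length $r\le c_{\lambda,k}(\log p)^k$.*

*Consequently, the lower and upper limits of $\log r_{\rm fix}(\varepsilon,p)/\log\log p$ as $p\to\infty$ are both*
$$
\frac{2\log(1/\varepsilon)}{\log(1/\lambda)}+O_\lambda\big(\log\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).
$$

Roughly, each reduction of the error by a factor $\sqrt\lambda$ multiplies the required dimension by $\log p$.

#### 2.2.2. A sequential approximation

Suppose that $u_1^\top y,\dots,u_i^\top y$ have been computed. Let $P_i$ be the orthogonal projector onto the complement of $u_1,\dots,u_i$, and put
$$
\Sigma_i=\sum_j P_i\,\mathbb E\big[\nabla f^j(\nabla f^j)^\top\,\big|\,u_1^\top y,\dots,u_i^\top y\big]P_i .
$$
The *greedy summary* takes $u_{i+1}$ to be a leading unit eigenvector of $\Sigma_i$ in the range of $P_i$, with ties broken measurably.

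**Theorem 2.2 (Sequential summaries).** *For $\varepsilon>0$ and a suitable $m=m(\lambda,\varepsilon)$, the greedy summary of length $r\ge C_{\lambda,\varepsilon}\log^2p$ has error at most $\varepsilon$ on every problem in $\mathcal P(p,\lambda)$. If $\varepsilon\le\varepsilon_0(\lambda)$ and $p$ is large, then*
$$
c_\lambda\log^2p\ \le\ r_{\rm seq}(\varepsilon,p)\ \le\ C_{\lambda,\varepsilon}\log^2p .
$$

The accuracy now affects only the constant. For small enough $\varepsilon$, therefore, $r_{\rm fix}$ grows faster than any prescribed power of $r_{\rm seq}$.

The bound on $\lambda_1$ can be removed by starting with the leading directions of [1].

**Corollary 2.3.** *Every problem (1.1) has a sequential summary with error at most $\varepsilon$ and length at most*
$$
\#\{i:\lambda_i>1/2\}+C_\varepsilon\log^2p .
$$

To prove Theorem 2.2, we must show that the greedy rule makes progress for as long as uncertainty remains. The next result gives this guarantee. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms of a matrix.

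**Theorem 2.4 (Existence of an influential direction).** *Let $f$ be a smooth function of a standard Gaussian vector, with bounded derivatives of every positive order. Suppose that $\mathbb E\|\nabla^2f\|_F^2\le1$, and set*
$$
w=\mathbb E\|\nabla^2f\|_*,\qquad \eta^2=\big\|\mathbb E[\nabla f\,\nabla f^\top]\big\|.
$$
*Then, in any dimension and for every integer $k\ge1$,*
$$
\operatorname{Var}f\le\eta^2+C_k\sqrt{w\eta}+k^{-2}.
$$

For $w\ge1$, a variance of constant order thus forces some directional derivative to have mean square at least of order $w^{-2}$. In our application $w=O(\log p)$. Passing from such an inequality to a greedy algorithm is a familiar step for Boolean functions; see, for example, [9].

#### 2.2.3. Computational remarks

The spectral summary can be prepared offline. The greedy summary needs a conditional gradient matrix at every step, although the conditional law of $y$ is always an explicit Gaussian. Our theorems count statistics and do not bound this arithmetic. The constants in the proofs are very large, and they deteriorate as $\lambda\to1$.

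### 2.3. Approximation of the posterior mean of the maximum

Define
$$e'(\mathbf S)=\big\|\mathbb E[\widehat Z\mid\mathbf Y]-\mathbb E[\widehat Z\mid\mathbf S]\big\|_{L^2}.$$
Its square is the excess Bayes risk for squared-error loss. To fix the scale, we restrict $\mathcal P(p,\lambda)$ to problems with $\operatorname{Var}Z_i\le1$ for all $i$.

**Theorem 2.5 (Posterior mean).**

1. *Let $k\ge1$, and suppose that $r/(\log p)^{k-1}\to\infty$ and $r/(\log p)^k\to0$ as $p\to\infty$. The worst-case error $e'$ of the best fixed summary of length $r$ lies between*
$$\frac{\lambda^{(k+1)/2}}{65k^2}-o(1)\qquad\text{and}\qquad\lambda^{(k+1)/2}+o(1).$$
2. *A sequential summary of length $C_{\lambda,\varepsilon}\log p$ achieves $e'\le\varepsilon$. For $\varepsilon\le\lambda/8$ and large $p$, length $c_\lambda\log p$ is necessary in the worst case.*

Both upper bounds are attained by the constructions of Section 2.2, applied to the single function $\mathbb E[\widehat Z\mid y]$.

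## 3. Proof-of-concept example

All our lower bounds use the denoising problem
$$
y=\sqrt\lambda\,x+\sqrt{1-\lambda}\,x',\qquad x,x'\text{ independent standard Gaussian vectors}.\tag{3.1}
$$
Every linear QoI of $x$ then has $\lambda_1\le\lambda$.

Fix $k$ and write $x=(z,W)$, with $z\in\mathbb R^N$ and $W\in(\mathbb R^N)^{\otimes k}$. Let $\mathcal A$ be a $k^{-1/2}$-net of the unit sphere of $\mathbb R^N$, with $|\mathcal A|\le(3\sqrt k)^N$. Take
$$
\widehat Z=g(x)=\max_{a\in\mathcal A}\big\{\langle a,z\rangle+\beta\langle W,a^{\otimes k}\rangle\big\},\qquad\beta=\frac1{16k^2}.\tag{3.2}
$$
This is a discretized spherical spin glass in a strong random field. The vector $z$ essentially locates the maximum, and $W$ perturbs its height. We show in Appendix B that $g$ is correlated, uniformly in $N$, with
$$
\chi(x)=N^{-k/2}\sum_{i_1,\dots,i_k\ \rm distinct}W_{i_1\cdots i_k}\,z_{i_1}\cdots z_{i_k}.\tag{3.3}
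$$
A fixed summary must prepare for every possible location, and it needs of order $N^k$ statistics to learn anything about $\chi(y)$. A sequential summary can read the $z$-block of $y$ first. After that, $\chi(y)$ is a single linear statistic.

Our examples have singular $\Gamma_{\mathbf Z}$, but this is inessential. Adding a small independent unobserved parameter to each $Z_i$ gives $\mathcal O$ full row rank without increasing $\lambda_1$. By dominated convergence and Jensen's inequality, the resulting change in the errors tends to zero uniformly over summaries.

## 4. Conclusions

Apart from the strongly informed directions of [1], the posterior distribution of a maximum over $p$ points is determined to any fixed accuracy by $O(\log^2p)$ sequential statistics, and this order is optimal. A fixed subspace needs a power of $\log p$ that grows without bound as the tolerance decreases. Thus the restriction to a single subspace, which costs nothing for linear goals, is substantially suboptimal for this nonlinear goal. The sharp dependence of $r_{\rm seq}$ on $\varepsilon$ and $\lambda$ remains open.

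## Appendix A. A decomposition of tensors

Let $T$ belong to a tensor product of finite-dimensional Euclidean spaces, whose factors we call *modes*. Write $|T|$ for its Euclidean norm. For a set $Q$ of modes, let $\rho_Q(T)=T_QT_Q^\top$, where $T_Q$ is the unfolding with rows indexed by $Q$. Put
$$
\|T\|_Q=\|\rho_Q(T)\|^{1/2},\qquad\pi_Q(T)=\operatorname{tr}\big(\rho_Q(T)^2\big)\le\|T\|_Q^2\,|T|^2 .
$$
Both quantities are unchanged when $Q$ is replaced by its complement. Moreover, $\pi_Q^{1/4}$ is a norm, namely the Schatten 4-norm of $T_Q$. We say that $Q$ *separates* two modes if it contains exactly one of them.

Lemma A.3 below is modeled on the existence of pendant pairs for graph cuts and symmetric submodular functions [10, 11]. The role of submodularity is played by the following operator Cauchy–Schwarz inequality, a relative of the operator weak monotonicity in [12].

**Lemma A.1.** *Partition the modes into possibly empty sets $A,B,C,D$. Let $V=\sum_ix_i\otimes y_i$, where $x_i$ has modes $A\cup B$ and $y_i$ has modes $C\cup D$. Put $\kappa=\|\sum_i\rho_C(y_i)\|$ and $\Lambda=\sum_i\rho_B(x_i)$. Then*
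$$
\|V\|_{A\cup C}^2\le\kappa\|\Lambda\|,\qquad\pi_{A\cup C}(V)\le\kappa\,(\operatorname{tr}\Lambda^2)^{1/2}\,\pi_B(V)^{1/2}.
$$

*Proof.* Regard $x_i$ as a matrix with rows indexed by $A$, and $y_i$ as a matrix with rows indexed by $C$. Then $V_{A\cup C}=\sum_i(I\otimes y_i)(x_i\otimes I)$ is a block row of norm $\sqrt\kappa$ times a block column. Hence $\rho_{B\cup D}(V)\preceq\kappa\,\Lambda\otimes I$, which gives the first bound. Taking the trace against $\rho_{B\cup D}(V)$ gives $\pi_{A\cup C}(V)\le\kappa\operatorname{tr}(\Lambda\rho_B(V))$. The second bound follows by Cauchy–Schwarz. ∎

Let $U=\sum_is_i\alpha_i\otimes\beta_i$ be a singular value decomposition in which the $\alpha_i$ have modes $J$. *Clipping $U$ across $J$ at level $\sigma$* means writing $U=U^++U^-$, where $U^+$ contains the terms with $s_i>\sigma$. Orthogonality of the singular vectors gives
$$
\rho_Q(U)=\rho_Q(U^+)+\rho_Q(U^-)\qquad\text{if }Q\subset J\text{ or }Q\cap J=\emptyset.\tag{A.1}
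$$
Thus $\|U^\pm\|_Q\le\|U\|_Q$ whenever $Q$ and $J$ are nested or disjoint. Otherwise we apply Lemma A.1 with $x_i=s_i\alpha_i$, $y_i=\beta_i$, $B=J\setminus Q$, and $C=Q\setminus J$, and obtain
$$
\|U^+\|_Q\le\sigma^{-1}\|U\|_{Q\setminus J}\,\|U\|_{J\setminus Q}.\tag{A.2}
$$

In the next two lemmas, $T$ has a set $\mathcal I$ of $k\ge2$ modes and one auxiliary mode $0$. We assume that, for some $\eta>0$,
$$
|T|\le1,\qquad\|T\|_{\{u\}}\le\eta\quad(u\in\mathcal I).\tag{A.3}
$$
Let $\mathcal F$ be the family of nonempty proper subsets of $\mathcal I$, and put $K=2^{|\mathcal F|+1}$. The symbol $\lesssim$ hides constants that depend only on $k$.

**Lemma A.2.** *There is a finite decomposition*
$$T=T_*+\sum_{J\in\mathcal F,\ |J|\ge2}\ \sum_{j\ge0}T_{J,j}$$
*with the following properties.*

1. *$\|T_*\|_Q\le K\eta$ for all $Q\in\mathcal F$.*
2. *$T_{J,j}$ is the part $U^+$ obtained by clipping some tensor $U$ across $J$ at a level $\sigma_{J,j}=c_J2^{-j}$. This tensor satisfies $\|U\|_Q\le K\sigma_{J,j}$ for all $Q\in\mathcal F$.*
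3. *For each $u\in\mathcal I\cup\{0\}$, the matrices $\rho_{\{u\}}$ of the summands add up to $\rho_{\{u\}}(T)$.*

*Proof.* List $\mathcal F$ as $J_1,J_2,\dots$ in order of nondecreasing size. Starting from $U=T$, perform rounds $j=0,1,\dots$ for as long as $2^{-j}\ge K\eta$. Round $j$ begins with $\|U\|_Q\le2^{-j}$ for all $Q\in\mathcal F$.

Put $\sigma=2^{-j}/K$. At step $l$ of the round, clip $U$ across $J_l$ at level $2^{l-1}\sigma$, set $T_{J_l,j}=U^+$, and replace $U$ by $U^-$. Nothing is removed when $J_l$ is a singleton, because $\eta\le\sigma$ and (A.1) preserves (A.3). We claim that after step $l$,
$$
\|U\|_{J_i}\le2^l\sigma\quad(i\le l),\qquad\|U\|_Q\le2^lK\sigma\quad(Q\in\mathcal F).
$$
The bound for $J_l$ holds by construction. The norm for a set that is nested with or disjoint from $J_l$ does not increase. For any other $Q$, the set $J_l\setminus Q$ precedes $J_l$, so (A.2) and the claim for step $l-1$ give
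$$\|U^-\|_Q\le\|U\|_Q+\|U\|_{Q\setminus J_l}.$$
Since $Q\setminus J_l$ precedes $Q$, both bounds at most double. This proves the claim.

The round therefore ends with all norms at most $2^{|\mathcal F|}\sigma=2^{-j-1}$, as the next round requires. Let $T_*$ be the final remainder. Properties 1 and 2 follow from the claim, and property 3 follows from (A.1). ∎

**Lemma A.3.** *Under (A.3), $T$ is a sum of $\lesssim1$ tensors $T'$, each of which has two distinguished modes $a,b\in\mathcal I$ such that*
$$
\pi_Q(MT')\lesssim\eta^2\,|MT|^{\theta_k},\qquad\theta_k=2^{3-k}.
$$
*This holds for every $Q\subset\mathcal I$ separating $a$ from $b$, and every linear contraction $M$ from the auxiliary mode to a Euclidean space.*

Only the case $M=I$ is used later. The general case is what permits the induction.

*Proof.* We use induction on $k$ and apply Lemma A.2. The remainder is admissible with any pair of modes, since $\pi_Q(MT_*)\le K^2\eta^2|MT|^2$. For $k=2$ there are no other terms.

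*Step 1: construction of the pieces.* Fix $J$ with $2\le|J|<k$, and write
$$T_{J,j}=\sum_is_{ji}\,\alpha_{ji}\otimes\beta_{ji},\qquad \sigma_j<s_{ji}\le K\sigma_j,$$
where $\sigma_j=c_J2^{-j}$. Introduce a new auxiliary mode with orthonormal basis $(e_{ji})$, and set
$$\widetilde T=\sum_{j,i}s_{ji}\,\alpha_{ji}\otimes e_{ji}.$$
By property 3 of Lemma A.2, $\widetilde T$ satisfies (A.3) with $J$ in place of $\mathcal I$. The induction hypothesis splits it into $\lesssim1$ pieces $\widetilde T'=\sum x_{ji}\otimes e_{ji}$, each with a pair $a,b\in J$. The corresponding tensors $T'=\sum x_{ji}\otimes\beta_{ji}$ add up to $\sum_jT_{J,j}$. We show that each $T'$ is admissible with the same pair.

*Step 2: choice of a partition.* Fix $M$ and a separating set $Q$. Put $y_{ji}=M\beta_{ji}$ and $\mu=|MT|$. We distinguish two cases.

- If $Q\not\subset J$, let $B=J\setminus Q$ and $C=Q\setminus J$.
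- If $Q\subset J$, let $B=Q$ and $C=(\mathcal I\setminus J)\cup\{0\}$.

Let $A=J\setminus B$, and let $D$ contain the remaining modes. In both cases $B$ separates $a$ from $b$, and $\pi_Q=\pi_{A\cup C}$.

Define $\Omega_j=\sum_i\rho_C(y_{ji})$ and $\Omega=\sum_j\sigma_j^2\Omega_j$. Then
$$
\Omega_j\preceq K^2I,\qquad\operatorname{tr}\Omega\le\sum_{j,i}s_{ji}^2|y_{ji}|^2=\sum_j|MT_{J,j}|^2\le\mu^2.\tag{A.4}
$$
The bound on $\Omega_j$ follows from property 2 of Lemma A.2 in the first case, and from orthonormality of $(\beta_{ji})_i$ in the second. The last inequality follows from property 3 for mode $0$.

*Step 3: summation over scales.* Extend $\sigma_l=c_J2^{-l}$ to all $l\in\mathbb Z$. Let $E_l$ be the spectral projector of $\Omega$ for the interval $(\sigma_l^2/4,\sigma_l^2]$, acting on the modes $C$. By (A.4),
$$\sum_l\sigma_l^2\operatorname{rank}E_l\le4\mu^2.$$
For $h\in\mathbb Z$, define $M_he_{ji}=E_{j-h}\,y_{ji}$. This map is a contraction for each fixed $j$, and different values of $j$ have orthogonal images. Hence $M_h$ is a contraction. Also $MT'=\sum_hM_h\widetilde T'$.

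Since $\Omega_j\preceq\sigma_j^{-2}\Omega$ and $\Omega_j\preceq K^2I$, we have
$$
\kappa_h:=\Big\|\sum_jE_{j-h}\Omega_jE_{j-h}\Big\|\le\min(K^2,4^h).
$$
Furthermore, $|M_h\widetilde T|^2=\sum_{j,i}s_{ji}^2|E_{j-h}y_{ji}|^2$. This is at most $\mu^2$, and it is also at most
$$
K^4\sum_j\sigma_j^2\operatorname{rank}E_{j-h}\le4K^4\,4^{-h}\mu^2 .
$$
Lemma A.1 and two applications of the induction hypothesis now give
$$
\pi_Q(M_h\widetilde T')\le\kappa_h\,\pi_B(\widetilde T')^{1/2}\,\pi_B(M_h\widetilde T')^{1/2}
\lesssim\eta^2\min(1,4^h)\,\big(\mu\min(1,2^{-h})\big)^{\theta_{k-1}/2}.
$$
The fourth roots of these bounds are summable over $h\in\mathbb Z$. Since $\theta_{k-1}/2=\theta_k$, the triangle inequality for $\pi_Q^{1/4}$ completes the proof. ∎

## Appendix B. Proofs of the main results

We use the following standard facts [13]. Write $f=\sum_kf_k$ for the Hermite (Wiener chaos) expansion, and $\mathrm{He}_k$ for the Hermite tensor of order $k$.

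- If $f$ is smooth with bounded derivatives and $\Psi_k=\mathbb E\nabla^kf$, then $f_k=\langle\Psi_k,\mathrm{He}_k\rangle/k!$ and $\|f_k\|_{L^2}^2=|\Psi_k|^2/k!$.
- Conditioning on $\Pi y$, for an orthogonal projector $\Pi$, replaces $\Psi_k$ by $\Pi^{\otimes k}\Psi_k$.
- On the $k$th chaos, $\|\cdot\|_{L^q}\le(q-1)^{k/2}\|\cdot\|_{L^2}$ for $q\ge2$.
- Let $x,y$ be jointly Gaussian standard vectors with $\|\mathbb Exy^\top\|^2\le\lambda$. The map $\phi\mapsto\mathbb E[\phi(x)\mid y]$ preserves chaos order and has norm at most $\lambda^{k/2}$ on the $k$th chaos. It is also a contraction from $L^{1+\lambda}$ to $L^2$.

Applying the first fact to a directional derivative gives
$$
|\Psi_k(u,\cdot)|^2\le(k-1)!\;\mathbb E(u^\top\nabla f)^2.\tag{B.1}
$$

**Proof of Theorem 2.4.** We have $\|f_1\|_{L^2}^2\le\eta^2$ and $\sum_ll(l-1)\|f_l\|_{L^2}^2=\mathbb E\|\nabla^2f\|_F^2\le1$. It therefore suffices to prove that $\|f_k\|_{L^2}^2\lesssim\sqrt{w\eta}$ for each $k\ge2$. We may assume $\eta>0$.

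By (B.1) and the bound $|\Psi_k|^2\le(k-2)!$, the tensor $T=\Psi_k/\sqrt{(k-1)!}$ satisfies (A.3), with a one-dimensional auxiliary mode. Let $T'$ be one of its pieces from Lemma A.3, with distinguished modes $a,b$. Contract the other modes against independent standard Gaussian vectors $\xi_1,\dots,\xi_{k-2}$, and call the resulting matrix $\Xi$.

We bound $\Xi$ by the fourth-moment case of the iterated noncommutative Khintchine inequality [14]. For fixed matrices $N_i$ and independent standard normal variables $\gamma_i$, Wick's formula gives
$$
\mathbb E\Big\|\sum_i\gamma_iN_i\Big\|_{S_4}^4=\operatorname{tr}\Big(\sum_iN_iN_i^\top\Big)^2+\operatorname{tr}\Big(\sum_iN_i^\top N_i\Big)^2+\sum_{i,j}\operatorname{tr}\,(N_iN_j^\top)^2,
$$
where $S_q$ denotes a Schatten norm and squares are taken inside the traces. The third term is at most $\sum_{i,j}\|N_iN_j^\top\|_F^2$, which equals the second. Thus contracting a mode $u\notin Q$ yields a tensor whose expected $\pi_Q$ is at most the original $\pi_Q+2\pi_{Q\cup\{u\}}$. Iterating,
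$$
\mathbb E\|\Xi\|_{S_4}^4\le3^{k-2}\max_{Q\ni a,\ Q\not\ni b}\pi_Q(T')\lesssim\eta^2 .
$$
For $k\ge3$, let $y=(\xi_1+\dots+\xi_{k-2})/\sqrt{k-2}$. Integrating by parts once in each $\xi_i$ gives
$$
\langle\Psi_k,T'\rangle=(k-2)^{(k-2)/2}\,\mathbb E\langle\nabla^2f(y),\Xi\rangle .
$$
For $k=2$ the same identity holds with prefactor $1$. By Hölder's inequality,
$$
\mathbb E\|\nabla^2f\|_{S_{4/3}}^{4/3}\le\big(\mathbb E\|\nabla^2f\|_*\big)^{2/3}\big(\mathbb E\|\nabla^2f\|_F^2\big)^{1/3}\le w^{2/3}.
$$
A second application of Hölder's inequality gives $|\langle\Psi_k,T'\rangle|\lesssim\sqrt{w\eta}$. Summing over the pieces yields $|\Psi_k|^2\lesssim\sqrt{w\eta}$. ∎

The next lemma collects all the properties of the maximum that the derivative estimates require.

**Lemma B.1.** *Consider a problem in $\mathcal P(p,\lambda)$ and one of the following two choices:*

- *$f(y)=\mathbb P(\widehat Z\le t\mid y)$ and $\omega=\sqrt{\log p}$;*
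- *$f(y)=\mathbb E[\widehat Z\mid y]$ and $\omega=1$, provided that $\operatorname{Var}Z_i\le1$ for all $i$.*

*Then $f$ is smooth, with bounded derivatives of every positive order. There are a constant $L=L(\lambda)$ and vectors $c_1,\dots,c_p$ of norm at most one such that, everywhere,*
$$
|\nabla f|\le L,\quad\|\nabla^2f\|_F\le L,\quad\|\nabla^2f\|_*\le L\omega\sqrt{\log p},\quad\nabla f\in L\omega\operatorname{conv}\{0,c_1,\dots,c_p\}.
$$

*Proof.* Whiten $\mathbf Z$, so that $Z_i=a_i^\top x$ with $x$ standard Gaussian. The matrix $R=\mathbb Exy^\top$ satisfies $\|R\|^2=\lambda_1\le\lambda$. We may therefore write $x=Ry+\zeta+\tau\xi$, where $\tau^2=1-\lambda$ and the vectors $y$, $\zeta\sim\mathcal N(0,\lambda I-RR^\top)$, and $\xi\sim\mathcal N(0,I)$ are independent.

Let $\phi$ be the indicator of $\{\widehat Z\le t\}$ or the maximum itself, viewed as a function of $x$. Put $F(v)=\mathbb E\phi(v+\tau\xi)$. Then $f(y)=\mathbb EF(Ry+\zeta)$, so it suffices to prove the assertions for $F$. Smoothness follows from the Gaussian convolution.

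For the maximum, $\nabla F\in\operatorname{conv}\{a_i\}$ and $\nabla^2F=\tau^{-1}\mathbb E[\nabla\phi\,\xi^\top]\succeq0$. Bessel's inequality bounds the Frobenius norm of this matrix by $1/\tau$. Its trace is at most $\tau^{-1}\mathbb E\max_ia_i^\top\xi\le\tau^{-1}\sqrt{2\log p}$.

For the indicator, translate and rescale so that $v=0$ and $\tau=1$. Then $F$ is the Gaussian measure of a polyhedron with at most $p$ facets, and we may assume $F>0$. From $\nabla F=\mathbb E[\phi\,\xi]$ and $\nabla^2F=\mathbb E[\phi\,(\xi\xi^\top-I)]$ we get $|\nabla F|^2\le F$ and $\|\nabla^2F\|_F\le\sqrt2$.

Let facet $i$ lie in the hyperplane $\{n_i^\top\xi=d_i\}$, with unit outer normal $n_i$, and let $\nu_i$ be its Gaussian surface measure. The divergence theorem gives
$$
\nabla F=-\sum_i\nu_in_i,\qquad\operatorname{tr}\nabla^2F=-\sum_i\nu_id_i .
$$
Put $s=\sqrt{2\log p}\ge1$. Nazarov's inequality [15, 16] states that $\sum_i\nu_i\le s+2$. This proves the assertion about the convex hull. Since $\nu_i\le e^{-d_i^2/2}$, splitting the second sum at $d_i=s$ gives $\sum_i\nu_id_i\le s(s+3)$; compare [17].

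Finally, $F$ is log-concave by Prékopa's theorem [18], so $\nabla^2F\preceq\nabla F\nabla F^\top/F$. The positive eigenvalues of $\nabla^2F$ therefore sum to at most $1$, and $\|\nabla^2F\|_*\le2+s(s+3)$. ∎

**Lemma B.2.** *Let $f$ be one of at most $m$ functions from Lemma B.1 that are used to construct the summaries. For each $k\ge1$, the spectral summary of length $r$ satisfies*
$$
\|f_k-\mathbb E[f_k\mid\mathbf S]\|_{L^2}^2\le C_{\lambda,k,m}\,\omega\,(\log p)^{(k-1)/2}\,r^{-1/2},\tag{B.2}
$$
*and the greedy summary of length $r$ satisfies*
$$
\mathbb E\operatorname{Var}(f\mid\mathbf S)\le L^2\Big[\frac mr+C_k\Big(\frac{m\omega^2\log p}r\Big)^{1/4}+\frac1{k^2}\Big].\tag{B.3}
$$

*Proof.* We may assume $r<\dim y$, since otherwise all the data are retained. Note that $\operatorname{tr}\Sigma_0\le mL^2$.

For (B.2), regard $\Psi_k=\mathbb E[\nabla f\otimes\mathrm{He}_{k-1}]$ as a matrix with rows indexed by its first mode. For any matrix $M$ of the same shape with $\|M\|\le1$,
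$$
\langle\Psi_k,M\rangle\le L\omega\,\mathbb E\max_i|\langle M^\top c_i,\mathrm{He}_{k-1}\rangle|\le C_kL\omega(\log p)^{(k-1)/2}.
$$
The last step uses the moment inequality with $q=2+\log p$. By duality, the right side bounds $\|\Psi_k\|_*$.

Let $\Pi$ project onto the selected eigenvectors. By (B.1), $\|(I-\Pi)\Psi_k\|^2\le(k-1)!\,mL^2/r$. Since $\Psi_k$ is symmetric,
$$
|\Psi_k-\Pi^{\otimes k}\Psi_k|^2\le k\|(I-\Pi)\Psi_k\|_F^2\le k\,\|(I-\Pi)\Psi_k\|\,\|\Psi_k\|_* .
$$
This gives (B.2).

For (B.3), induction shows that, given the first $i$ statistics, $P_iy$ is standard Gaussian on the range of $P_i$. The tower property gives
$$
\mathbb E\operatorname{tr}\Sigma_{i+1}=\mathbb E\operatorname{tr}\Sigma_i-\mathbb E\|\Sigma_i\|.
$$
Hence $\mathbb E\|\Sigma_i\|\le mL^2/r$ for some $i<r$.

Condition on the first $i$ statistics, and apply Theorem 2.4 to the restriction of $f/L$ to the resulting affine subspace. Restriction does not increase the norms of the Hessian, so $w\le\omega\sqrt{\log p}$ and $\eta^2\le\|\Sigma_i\|/L^2$. Averaging and using Jensen's inequality gives (B.3) for the first $i$ statistics. Further statistics can only decrease the expected conditional variance. ∎

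**Proof of the upper bounds in Theorems 2.1, 2.2, and 2.5.** The prior law of $\widehat Z$ has no atoms, so the $t_j$ divide the line into $m$ cells of probability $1/m$. By hypercontractivity, the posterior probability of each cell has $L^2$ norm at most $m^{-1/(1+\lambda)}$. The largest of these probabilities therefore has expectation at most $m^{-\gamma}$, where $\gamma=(1-\lambda)/(2+2\lambda)$. Since distribution functions are monotone,
$$
e(\mathbf S)\le m^{-\gamma}+\mathbb E\max_j\big|f^j-\mathbb E[f^j\mid\mathbf S]\big|.\tag{B.4}
$$

For Theorem 2.2, first choose $m$ with $m^{-\gamma}\le\varepsilon/2$. Then choose $k$, and finally $r/\log^2p$, so large that the right side of (B.3) is at most $\varepsilon^2/(4m)$. By (B.4), $e(\mathbf S)\le\varepsilon$.

For Theorem 2.1, take $m=2^\ell$ with $\ell\le C_\lambda k$ and $m^{-\gamma}\le\lambda^{(k+1)/2}$. By (B.2), the chaos orders up to $k$ contribute at most $\lambda^{(k+1)/2}$ to (B.4) once $r\ge C_{\lambda,k}(\log p)^k$.

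For the higher orders we use the dyadic argument of Rademacher and Menshov. Let $\mathcal R\phi$ be the part of $\mathbb E[\phi\mid y]-\mathbb E[\phi\mid\mathbf S]$ of order greater than $k$. The operator $\mathcal R$ has $L^2$ norm at most $\lambda^{(k+1)/2}$. Each interval $(-\infty,t_j]$ is a union of dyadic blocks of cells, with at most one block from each of $\ell$ generations. The blocks $\Delta$ of a single generation satisfy
$$
\mathbb E\max_\Delta|\mathcal R\mathbf 1_{\{\widehat Z\in\Delta\}}|\le\Big(\sum_\Delta\lambda^{k+1}\,\mathbb P(\widehat Z\in\Delta)\Big)^{1/2}=\lambda^{(k+1)/2}.
$$
Altogether, $e(\mathbf S)\le(\ell+2)\lambda^{(k+1)/2}$.

For Theorem 2.5, use Lemma B.2 with $m=\omega=1$. The sequential bound follows from (B.3). For the fixed bound, (B.2) shows that the orders up to $k$ contribute $o(1)$. The higher orders contribute at most $\lambda^{(k+1)/2}$, since $\operatorname{Var}\widehat Z\le1$ by the Gaussian Poincaré inequality. ∎

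**Proof of Corollary 2.3.** In canonical coordinates, the whitened QoI and data consist of independent pairs with correlations $\sqrt{\lambda_i}$, together with independent unpaired coordinates. First record the statistics $q_i^\top\mathbf Y$ with $\lambda_i>1/2$. Given these, the QoI and the remaining data are jointly Gaussian, with squared canonical correlations at most $1/2$. Each $Z_i$ still has positive variance, and its conditional mean can be absorbed into $b_i$. The upper bound in Theorem 2.2 uses only these properties, so it applies conditionally. ∎

**Proof of the lower bounds in Theorems 2.1, 2.2, and 2.5.** We work in the model (3.1). Let $\chi$ belong to the chaos of order $l\ge1$, and put $D_\phi=\mathbb E[\phi(x)\mid y]-\mathbb E[\phi(x)\mid\mathbf S]$. Since $\mathbb E[\chi(y)\mid x]=\lambda^{l/2}\chi(x)$,
$$
\big|\mathbb E[D_\phi\,\chi(y)]\big|\ge\lambda^{l/2}\big|\mathbb E[\phi(x)\chi(x)]\big|-\sqrt{\operatorname{Var}\phi}\;\big\|\mathbb E[\chi(y)\mid\mathbf S]\big\|_{L^2}.\tag{B.5}
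$$

*Fixed summaries.* Use (3.2) and (3.3) with $N=\lfloor\log p/\log(3\sqrt k)\rfloor$. The polynomial $\chi$ has order $k+1$, and $\mathbb E\chi^2\le1$. Given $z$, it is Gaussian, with a variance that tends to $1$ in probability. Hence $\chi$ converges in law to $\mathcal N(0,1)$.

Write $\chi=\langle V,\mathrm{He}_{k+1}\rangle$, where
$$V=N^{-k/2}\sum_{i_1,\dots,i_k\ \rm distinct}e^W_{i_1\cdots i_k}\otimes e^z_{i_1}\otimes\dots\otimes e^z_{i_k}$$
and $e^W,e^z$ are the coordinate vectors of the two blocks. A fixed summary amounts to a projection $\Pi y$ of rank at most $r$. Keeping $\Pi$ only on the first mode gives
$$
\big\|\mathbb E[\chi(y)\mid\mathbf S]\big\|_{L^2}^2\le(k+1)!\,|\Pi^{\otimes(k+1)}V|^2\le(k+1)!\,r/N^k.\tag{B.6}
$$

Let $a^*$ be the maximizer in (3.2). Integration by parts in $W$ gives
$$
\mathbb E[g\chi]=\beta\,\mathbb E\big[\langle a^*,z/\sqrt N\rangle^k\big]+o(1),
$$
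because the entries of $N^{-k/2}z^{\otimes k}$ with repeated indices have total mean square $O(1/N)$. By a union bound, $\max_a|\langle W,a^{\otimes k}\rangle|\le2k\sqrt N$ with probability tending to one. On this event, comparing $a^*$ with the net point nearest to $z/|z|$ gives
$$
\langle a^*,z\rangle\ge\Big(1-\frac1{2k}\Big)|z|-\frac{\sqrt N}{4k}.
$$
Now $|z|/\sqrt N\to1$ in every $L^q$, and $(1-\frac3{4k})^k\ge\frac14$. Therefore
$$
\liminf_{N\to\infty}\mathbb E[g\chi]\ge\beta/4.\tag{B.7}
$$
Divide the field by $\sqrt{1+\beta^2}$ to give it unit variances. Then (B.5)–(B.7), with $\phi=g/\sqrt{1+\beta^2}$, prove the lower bound in Theorem 2.5(1).

For the distribution function, put $H(t)=\mathbb E[\mathbf 1_{\{g>t\}}\chi]$, so that $\int H=\mathbb E[g\chi]$. Since $g$ is $\sqrt2$-Lipschitz and $\mathbb E\chi=0$, Gaussian concentration and Cauchy–Schwarz give $|H(t)|\le e^{-(t-\mathbb Eg)^2/8}$. Thus $\int|H|\le4\sqrt\pi\,\sup|H|^{1/2}$. By (B.7), for large $N$ there is a $t$ with $|H(t)|\ge ck^{-4}$, where $c\in(0,1)$ is absolute.

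Take $\phi=\mathbf 1_{\{g>t\}}$ and $\delta=ck^{-4}\lambda^{(k+1)/2}$. If $r\le c_{\lambda,k}N^k$, then (B.5) and (B.6) give $|\mathbb E[D_\phi\chi(y)]|\ge\delta/2$. Since $|D_\phi|\le1$, for every $s>0$ we have
$$
\delta/2\le s\,\mathbb E|D_\phi|+\mathbb E\big[|\chi|\mathbf 1_{\{|\chi|>s\}}\big].
$$
The last term tends to $\sqrt{2/\pi}\,e^{-s^2/2}$. Choose $s=\sqrt{2\log(4/\delta)}\le C_\lambda k$. For large $N$, we obtain $e(\mathbf S)\ge\mathbb E|D_\phi|\ge\delta/(4s)$, which is Theorem 2.1(2).

The last assertion of Theorem 2.1 follows by choosing $k$ on either side of $2\log(1/\varepsilon)/\log(1/\lambda)$, at distance $C_\lambda\log\log(1/\varepsilon)$.

*Sequential summaries.* Now let $x\in\mathbb R^N$ and $\chi(x)=(|x|^2-N)/\sqrt{2N}$. Given a sequential summary of length $r\le N$, orthonormalize its directions and replace redundant ones by new directions. This can only add information. The resulting statistics $\mathbf S'$ are independent standard normal variables, and $\mathbb E[\chi(y)\mid\mathbf S']=(|\mathbf S'|^2-r)/\sqrt{2N}$. Hence
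$$
\big\|\mathbb E[\chi(y)\mid\mathbf S]\big\|_{L^2}\le\sqrt{r/N}.\tag{B.8}
$$

For the mean, take $N=\lfloor\log p/\log3\rfloor$. Let $\phi(x)=\max_a a^\top x$, where $a$ ranges over a $1$-net of the unit sphere with at most $3^N$ points. Then $\phi(x)\ge|x|/2$. Integration by parts and homogeneity give $\mathbb E[\phi\chi]=\mathbb E\phi/\sqrt{2N}\ge1/4$. By (B.5) and (B.8), $e'(\mathbf S)\ge\lambda/4-\sqrt{r/N}$. This completes the proof of Theorem 2.5.

For the distribution function, we use Nazarov's random polytope [15]. Let $\bar\Phi$ be the standard normal tail, and put $p_N=\lceil1/\bar\Phi(N^{1/4})\rceil$, so that $\log p_N\sim\sqrt N/2$. Draw $a_1,\dots,a_{p_N}$ independently from $\mathcal N(0,I_N)$, and let $\phi$ be the indicator of $\{\max_ia_i^\top x\le N^{3/4}\}$. If $|x|=\sqrt N+s$, the Gaussian tail asymptotics give
$$
\mathbb E_a\phi(x)=\big(1-\bar\Phi(N^{3/4}/|x|)\big)^{p_N}\longrightarrow\exp(-e^s),
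$$
locally uniformly in $s$.

The pair $(\chi,\ |x|-\sqrt N)$ converges in law to $(\xi,\xi/\sqrt2)$, with $\xi$ standard normal. Since $\mathbb E\chi^2=1$, it follows that
$$
\mathbb E_a\mathbb E_x[\phi\chi]\longrightarrow\mathbb E\big[\xi\exp(-e^{\xi/\sqrt2})\big]=:-2c_0 .
$$
The limit is negative because $\exp(-e^{\xi/\sqrt2})$ is strictly decreasing in $\xi$.

For large $N$, fix vectors $a_i$ with $|\mathbb E_x[\phi\chi]|\ge c_0$, and take $Z_i=a_i^\top x$. If $r\le c_0^2\lambda^2N/4$, then (B.5) and (B.8) give $\|D_\phi\|_{L^2}\ge c_0\lambda/2$. Therefore
$$
e(\mathbf S)\ge\mathbb E|D_\phi|\ge\mathbb ED_\phi^2\ge c_0^2\lambda^2/4 .
$$
The largest $N$ with $p_N\le p$ is asymptotic to $4\log^2p$. This proves the lower bound in Theorem 2.2, with $\varepsilon_0(\lambda)=c_0^2\lambda^2/8$. ∎

## References

1. A. Spantini, T. Cui, K. Willcox, L. Tenorio, and Y. Marzouk, *Goal-oriented optimal approximations of Bayesian linear inverse problems*, SIAM J. Sci. Comput., 39 (2017); arXiv:1607.01881.
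2. G. W. Wasilkowski and H. Woźniakowski, *Can adaption help on the average?*, Numer. Math., 44 (1984).
3. L. Giraldi, O. P. Le Maître, I. Hoteit, and O. M. Knio, *Optimal projection of observations in a Bayesian setting*, arXiv:1709.06606.
4. P. G. Constantine, E. Dow, and Q. Wang, *Active subspace methods in theory and practice*, SIAM J. Sci. Comput., 36 (2014).
5. O. Zahm, P. G. Constantine, C. Prieur, and Y. Marzouk, *Gradient-based dimension reduction of multivariate vector-valued functions*, SIAM J. Sci. Comput., 42 (2020).
6. R. Baptista, Y. Marzouk, and O. Zahm, *Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective*, preprint, 2022.
7. Q. Chen, É. Arnaud, R. Baptista, and O. Zahm, *Coupled input-output dimension reduction*, arXiv:2406.13425.
8. A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio, *Sparsifying suprema of Gaussian processes*, arXiv:2411.14664.
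9. S. Aaronson and A. Ambainis, *The need for structure in quantum speedups*, Theory Comput., 10 (2014).
10. R. E. Gomory and T. C. Hu, *Multi-terminal network flows*, J. SIAM, 9 (1961).
11. M. Queyranne, *Minimizing symmetric submodular functions*, Math. Programming, 82 (1998).
12. T.-C. Lin, I. H. Kim, and M.-H. Hsieh, *A new operator extension of strong subadditivity of quantum entropy*, Lett. Math. Phys., 113 (2023).
13. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
14. U. Haagerup and G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J., 71 (1993).
15. F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003.
16. A. R. Klivans, R. O'Donnell, and R. A. Servedio, *Learning geometric concepts via Gaussian surface area*, Proc. FOCS, 2008.
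17. A. De, S. Nadimpalli, and R. A. Servedio, *Gaussian approximation of convex sets by intersections of halfspaces*, Proc. FOCS, 2024.
18. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973).
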